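# Iteration Bounds for Integral Global Minimization of Integer Programs with Discontinuous Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The penalty algorithm of Zheng and Zhang is studied on integer programs, with the counting measure, exact mean values, and zero tolerance. For linear 0–1 problems with $n$ variables and $m\ge1$ constraints, the algorithm stops after $O\big(mn(1+\log n/\log(m\log n))\big)$ iterations if the initial penalty parameter is exact. This holds for all real coefficients and all nondecreasing sequences of penalty parameters. For $m\le 2^{n/4}$ the order is attained with any fixed geometric sequence, so the worst case for one constraint is $\Theta(n\log n/\log\log n)$. If the initial parameter need not be exact, the worst case over nondecreasing sequences is $\Theta(n\log n)$ for each fixed $m$. Coefficient-free upper bounds are also given for polynomial problems on integer boxes.

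**Keywords**—Integral global minimization, Discontinuous penalty functions, Integer programming, Iteration complexity.

## 1. INTRODUCTION

Let $X$ be a finite set of integer vectors, and let $f,g_1,\dots,g_m$ be real functions on $X$. Consider the problem

$$c^*=\min_{x\in S}f(x),\qquad S=\{x\in X: g_i(x)\le0,\ i=1,\dots,m\}\neq\emptyset. \tag{1}$$

We call (1) a *linear 0–1 problem* if $X=\{0,1\}^n$ and all the functions are affine, with real coefficients of either sign.

The integral approach to global minimization [1,2] repeatedly replaces a level by the mean value of the objective over the corresponding level set. Zheng and Zhang [3] applied it to constrained problems by adding a discontinuous penalty whose parameter is raised at every iteration. One of their test problems is an integer program, and they report the moment at which the modified variance becomes exactly zero [3, Remark 7.1]. This suggests a question: *how many iterations can the algorithm take on an integer program before the modified variance vanishes?*

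For a general objective the answer is about $|X|$, because each iteration may remove only one point. We know of no earlier bound for linear 0–1 problems that is polynomial in $n$ and $m$ and independent of the coefficients.

The closest work concerns Newton's method. Its use for estimating the optimal level was developed in [4,5]. For ratios of linear functions of $n$ binary variables, Radzik [6,7] proved that the Newton–Dinkelbach method takes a number of steps polynomial in $n$ alone. His bound was improved to $O(n^2\log n)$ in [8], and an accelerated variant takes $O(n\log n)$ steps [9]. With a constant penalty parameter, the mean value iteration is the Newton–Dinkelbach method for minimizing an average over subsets of $X$. That problem has $2^n$ binary variables, so these bounds become exponential. With a growing parameter, the function itself changes at each step.

In this paper we determine the worst case. Logarithms are to base 2 unless written $\ln$. For $n\ge4$ and $m\ge1$, put

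$$\tau(n,m)=mn\left(1+\frac{\log n}{\log(m\log n)}\right). \tag{2}$$

If the initial penalty parameter is exact, a linear 0–1 problem takes $O(\tau(n,m))$ iterations, and this is sharp for $m\le2^{n/4}$. Without exactness the bound is $O(mn\log(mn))$, and this is sharp for fixed $m$ when all nondecreasing parameter sequences are allowed. Thus, for fixed $m$, exactness of the initial parameter improves the worst case by a factor of order $\log\log n$.

We recall the algorithm in Section 2 and prove two lemmas on integer vectors in Section 3. The upper bounds are derived in Section 4. Problems that give the lower bounds are constructed in Section 5.

## 2. THE PENALTY ALGORITHM ON A FINITE SET

### 2.1. The Algorithm

Write $a^+=\max(a,0)$ and fix $\delta>0$. We use the discontinuous penalty function of [3]:

$$p(x)=\begin{cases}0,&x\in S,\\ \delta+d(x),&x\notin S,\end{cases}\qquad d=\sum_i g_i^+\quad\text{or}\quad d=\max_i g_i^+ .$$

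All results hold for both choices of $d$. A *schedule* is a nondecreasing sequence of positive numbers $\alpha_0,\alpha_1,\dots$. The choice in [3] is $\alpha_k=\alpha_0\beta^k$. With the counting measure and zero tolerance, the algorithm reads as follows.

**STEP 1.** Choose $c_0>c^*$ and set $k:=0$.

**STEP 2.** Put $F_k=f+\alpha_kp$ and $H_k=\{x\in X:F_k(x)\le c_k\}$.

**STEP 3.** Stop if $H_k$ is empty, or if the modified variance $|H_k|^{-1}\sum_{H_k}(F_k-c_k)^2$ is zero.

**STEP 4.** Put $c_{k+1}=|H_k|^{-1}\sum_{H_k}F_k$, set $k:=k+1$, and return to Step 2.

We denote by $T$ the index at which the algorithm stops.

**Definition 2.1.** The start is *exact* if $F_0(x)>c^*$ for all $x\notin S$.

Because $p\ge\delta$ outside $S$, every sufficiently large $\alpha_0$ gives an exact start.

### 2.2. Basic Inequalities

Let $N=|X|$, and put

$$u_k=c_k-F_k,\qquad V_k=|H_k|,\qquad \Phi_k=\sum_{x\in X}u_k(x)^+ .$$

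The algorithm stops precisely when $\Phi_k=0$. For $k<T$ we have

$$c_k-c_{k+1}=\Phi_k/V_k>0. \tag{3}$$

The points that are worse than average, and their proportion, are

$$R_k=\{x\in H_k:F_k(x)>c_{k+1}\},\qquad \epsilon_k=|R_k|/V_k .$$

The next lemma is Radzik's inequality for Newton's method [6,7], adapted to a growing parameter.

**Lemma 2.1.** *For $k<T$ we have $H_{k+1}\subset H_k\setminus R_k$ and*

$$V_{k+1}\le(1-\epsilon_k)V_k,\qquad \Phi_{k+1}\le\epsilon_k\Phi_k. \tag{4}$$

*Moreover, $T$ is finite, $R_k\ne\emptyset$ for $k\le T-2$, and*

$$\sum_{k\le T-2}\epsilon_k\le\ln N. \tag{5}$$

**Proof.** Since $F_{k+1}\ge F_k$ and $c_{k+1}<c_k$, the inclusion and the first inequality hold. Since $c_{k+1}$ is the mean of $F_k$ over $H_k$,

$$\Phi_{k+1}\le\sum_{H_k}(c_{k+1}-F_k)^+=\sum_{R_k}(F_k-c_{k+1})\le|R_k|(c_k-c_{k+1})=\epsilon_k\Phi_k .$$

If $k+1<T$, then $\Phi_{k+1}>0$, so $R_k$ is nonempty. Hence $T$ is finite. Finally, $1\le V_{T-1}\le N\prod_{k\le T-2}(1-\epsilon_k)$ gives (5). ∎

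We shall also use the following immediate consequence of the definitions:

$$-u_j(y)>c_{k+1}-c_j\qquad(y\in R_k,\ k<j\le T). \tag{6}$$

**Proposition 2.1.** *If the start is exact, then $c_T=c^*$ and $H_T$ is the set of global minimizers of (1).*

**Proof.** We have $F_k\ge c^*$, with equality exactly at the minimizers. Thus $c_k\ge c^*$ for all $k$, and $\Phi_T=0$ forces $c_T=c^*$. ∎

**Example 2.1.** Exactness of the start cannot be dropped here. Take $X=\{0,1\}$, $f=-4x$, $g_1=x$, $\delta=1$, $\alpha_k=2^k$, and $c_0=1$. Then $c_1=-1$ and $F_1\equiv0$, so $H_1$ is empty.

**Example 2.2.** Let $S=X$, let $f$ take the values $N,N^2,\dots,N^N$, and let $c_0=N^N$. Each iteration removes only the largest remaining value. A useful bound on $T$ must therefore use the structure of the problem.

## 3. SEQUENCES OF INTEGER VECTORS

In this section we describe the structure that we need and prove two counting lemmas.

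**Definition 3.1.** Let $D,K$ be positive integers. Problem (1) has *type* $(D,K)$ if there is a map $z:X\to\{-K,\dots,K\}^D$ such that each of the functions $1,f,p$ equals $\lambda\circ z$ for some real linear form $\lambda$.

The penalty need not be linear or continuous for a problem to have a small type.

**Proposition 3.1.** *Let $X\subset\{0,\dots,U\}^n$ with $U\ge1$, and let $f,g_1,\dots,g_m$ be polynomials of degree at most $r$. Then (1) has type $(D,K)$ with*

$$D=(m+1)\binom{n+r}{r}+1,\qquad K=U^r .$$

**Proof.** We can write $p=\delta\chi_0+\sum_{i\ge1}\chi_ig_i$, where $\chi_0$ is the indicator of $X\setminus S$. For the sum penalty, $\chi_i$ indicates that $g_i>0$. For the maximum penalty, it indicates that $g_i>0$ and that $i$ is the first index attaining the maximum. Let $\mu(x)$ list the monomials of degree at most $r$, and take $z=(\chi_0,\mu,\chi_1\mu,\dots,\chi_m\mu)$. ∎

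Throughout, $\Gamma=8D^2K$, and a maximum over an empty set is zero.

A lemma of Goemans, given in [7], says that a geometrically decreasing sequence of positive values of one linear form on $\{0,\pm1\}^D$ has length $O(D\log D)$. We need to let the form change along the sequence. The proof uses the pigeonhole argument of Siegel's lemma.

**Lemma 3.1.** *Let $z_1,\dots,z_B\in\{-K,\dots,K\}^D$. Suppose that for each $b$ there is a linear form $\lambda_b$ with*

$$|\lambda_b(z_b)|>\Gamma\max_{l>b}|\lambda_b(z_l)| .$$

*Then $B<2D$.*

**Proof.** Suppose $B\ge2D$. There are $(4DK+1)^{2D}$ sums $\sum_{b\le2D}t_bz_b$ with $t_b\in\{0,\dots,4DK\}$. They take at most $(16D^2K^2+1)^D$ values, so two of them coincide. This gives a nontrivial integer relation $\sum_{b\le2D}t_bz_b=0$ with $|t_b|\le4DK$.

Let $b$ be the first index with $t_b\ne0$. Applying $\lambda_b$, we get $|\lambda_b(z_b)|\le2D\cdot4DK\max_{l>b}|\lambda_b(z_l)|$, a contradiction. ∎

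Without exactness, we shall obtain such inequalities only after weighting each point by the size of its level set. The next lemma removes the weights at an additive cost. Telescoping products of determinants are a familiar device, used for example in [10]. Here we compare two such products.

**Lemma 3.2.** *Let $z_1,\dots,z_B\in\{-K,\dots,K\}^D$ and $N\ge w_1\ge\dots\ge w_B\ge1$. Let $\mathcal L$ be a space of linear forms of dimension at most 3. Suppose that for each $b$ there is $\lambda_b\in\mathcal L$ with*

$$w_b|\lambda_b(z_b)|>2\Gamma\sum_{l>b}w_l|\lambda_b(z_l)| . \tag{7}$$

*Then $B<2D+6\log N$.*

**Proof.** Fix a Euclidean norm on $\mathcal L$ and a number $\zeta>0$. For $1\le b\le B+1$, define positive definite quadratic forms on $\mathcal L$ by

$$P_b(\lambda)=\zeta\|\lambda\|^2+\sum_{l\ge b}\lambda(z_l)^2,\qquad \tilde P_b(\lambda)=\zeta\|\lambda\|^2+\sum_{l\ge b}w_l^2\lambda(z_l)^2 .$$

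The determinant formula for a rank-one update gives

$$\rho_b:=\frac{\det P_b}{\det P_{b+1}}=1+\max_{\lambda\ne0}\frac{\lambda(z_b)^2}{P_{b+1}(\lambda)},\qquad \tilde\rho_b:=\frac{\det\tilde P_b}{\det\tilde P_{b+1}}=1+\max_{\lambda\ne0}\frac{w_b^2\lambda(z_b)^2}{\tilde P_{b+1}(\lambda)} .$$

By (7), we can choose $\zeta$ so small that $\tilde\rho_b>4\Gamma^2$ for every $b$.

Since the weights are nonincreasing, $\tilde P_{b+1}\le w_b^2P_{b+1}$, and hence $\tilde\rho_b\ge\rho_b$. Also $\tilde P_1\le N^2P_1$ and $\tilde P_{B+1}=P_{B+1}$, so

$$\prod_{b=1}^B\frac{\tilde\rho_b}{\rho_b}=\frac{\det\tilde P_1}{\det P_1}\le N^6 .$$

Therefore at most $6\log N$ indices have $\tilde\rho_b>2\rho_b$. Every other index has $\rho_b>2\Gamma^2\ge1+\Gamma^2$, so some form $\lambda$ satisfies $\lambda(z_b)^2>\Gamma^2\sum_{l>b}\lambda(z_l)^2$. By Lemma 3.1, there are fewer than $2D$ such indices. ∎

## 4. UPPER BOUNDS

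For a problem of type $(D,K)$, each $u_j=c_j-f-\alpha_jp$ is a linear form in $z(x)$. All these forms can be taken in one space of dimension at most 3.

### 4.1. Exact Start

By (4), an iteration that removes few points makes $\Phi_k$ fall sharply. We balance the two effects with a parameter $Q$, as Radzik [6,7] does in his bounds that depend on the coefficients.

**Theorem 4.1.** *Suppose (1) has type $(D,K)$ and the start is exact. Then, for every schedule and every $Q\ge4$,*

$$T\le1+Q\ln N+\log N+2D(L+1),\qquad L=\left\lceil\frac{\log(2\Gamma)}{\log(Q/2)}\right\rceil .$$

**Proof.** For $k<T$ put $G_k=c_k-c^*$. Exactness gives $\max u_k=G_k>0$. Thus

$$\kappa_k:=\frac{\Phi_k}{G_k}=\sum_{x\in X}\left(1-\frac{F_k(x)-c^*}{G_k}\right)^+$$

lies in $[1,N]$. It is nonincreasing in $k$, because $F_k-c^*\ge0$ is nondecreasing and $G_k$ decreases.

Call an index $k\le T-2$ *slow* if $\epsilon_k\le1/Q$ and $\kappa_{k+1}\ge\kappa_k/2$. By (5), at most $Q\ln N+\log N$ indices $k\le T-2$ are not slow. At a slow index, (4) gives

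$$G_{k+1}\le(2/Q)\,G_k. \tag{8}$$

Suppose there are more than $2D(L+1)$ slow indices. Choose slow indices $k_1<\dots<k_{2D+1}$ with $L$ slow indices strictly between any two neighbors, and choose points $y_b\in R_{k_b}$.

Fix $b\le2D$ and write $k=k_b$, $j=k_{b+1}$. By (8), $G_{k+1}\ge2\Gamma G_j$. Hence (6) yields

$$|u_j(y_b)|>G_{k+1}-G_j\ge\Gamma G_j .$$

For $l>b$ we have $y_l\in H_j$, so $0\le u_j(y_l)\le G_j$. The vectors $z(y_1),\dots,z(y_{2D})$ now contradict Lemma 3.1. ∎

**Corollary 4.1.** *For a linear 0–1 problem with an exact start and any schedule, $T=O(\tau(n,m))$, with an absolute constant.*

**Proof.** Here $N=2^n$, $K=1$, and $D=O(mn)$. Put $y=m\log n\ge2$ and $Q=4\sqrt y$. Then $L=O(1+\log n/\log y)$ and $Q\ln N=O(ny/\log y)$. ∎

**Remark 4.1.** Without constraints, a linear 0–1 problem takes only $O(n)$ iterations. After complementing variables, $f-c^*$ is a linear form with nonnegative coefficients. Take $Q=4$ and choose a point of $R_k$ at every second slow index. By (8), the value of $f-c^*$ at each point exceeds twice the next value, and hence exceeds the sum of all later values. Each point therefore has a nonzero coordinate that vanishes at all later points. So there are at most $2n$ slow indices.

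### 4.2. Arbitrary Start

If the start is not exact, a few infeasible points may lie far below the mean and be removed later as the penalty grows. The monotonicity of $\kappa_k$ is then no longer available. Instead, we choose the points $y_b$ at random and use Lemma 3.2.

**Theorem 4.2.** *Suppose (1) has type $(D,K)$ and $N\ge4$. For every start and every schedule,*

$$T=O\big((D+\log N)\log(DK\log N)\big),$$

*with an absolute constant. In particular, $T=O(mn\log(mn))$ for linear 0–1 problems.*

**Proof.** Consider the indices $k\le T-2$. All of them have $\epsilon_k\ge1/N$, and by (5) at most $2\ln N$ have $\epsilon_k>1/2$. Divide the others into the classes

$$I_i=\{k:\theta_i^2<\epsilon_k\le\theta_i\},\qquad\theta_i=2^{-2^i},\qquad0\le i\le\log\log N .$$

Fix $i$, write $\theta=\theta_i$, and put

$$L=2+\lceil2^{-i}\log(4\Gamma)\rceil,\qquad B=\lceil4D+12\log N\rceil .$$

We claim that $|I_i|\le B(L+1)$.

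Suppose not. Choose $k_1<\dots<k_{B+1}$ in $I_i$ with $L$ members of $I_i$ strictly between any two neighbors. For $b\le B$, choose $y_b$ uniformly at random in $R_{k_b}$.

Fix $b\le B$ and write $k=k_b$, $j=k_{b+1}$. Since $j\ge k+2$, (3) and (6) give

$$V_k|u_j(y_b)|>V_k(c_{k+1}-c_{k+2})\ge\Phi_{k+1}. \tag{9}$$

The sets $R_{k_l}$ with $l>b$ are disjoint subsets of $H_j$, where $u_j\ge0$. Using (4), we obtain

$$\mathbb E\sum_{b<l\le B}V_{k_l}|u_j(y_l)|=\sum_{b<l\le B}\frac1{\epsilon_{k_l}}\sum_{R_{k_l}}u_j\le\theta^{-2}\Phi_j\le\theta^{L-2}\Phi_{k+1}\le\frac{\Phi_{k+1}}{4\Gamma}.$$

By Markov's inequality, the random sum is at most $\Phi_{k+1}/(2\Gamma)$ with probability at least $1/2$. Hence there is a choice of the points for which this happens at $B/2$ or more indices $b$.

Keep only those indices. By (9), they satisfy (7) with $z_b=z(y_b)$ and $w_b=V_{k_b}$. Lemma 3.2 gives $B/2<2D+6\log N$, a contradiction. This proves the claim.

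Summing over $i$, we find

$$T\le1+2\ln N+B\big(4+4\log\log N+2\log(4\Gamma)\big).$$

The linear case follows from Proposition 3.1. ∎

**Remark 4.2.** By Proposition 3.1, both theorems apply to polynomial problems on integer boxes, such as Example 3 of [3]. For fixed degree, $T$ is bounded by a polynomial in $n$, $m$, and $\log U$.

## 5. LOWER BOUNDS

To make the algorithm slow, we must prescribe the values of $f$ and $p$ and also the number of points at which each value is taken. We do this with Boolean circuits, and then convert the circuits to linear problems.

### 5.1. Two Constructions

A circuit consists of input bits, binary AND gates, and NOT gates. We call all of these *nodes*, and their number is the *size*. An input is accepted if a designated node has value 1. The first lemma uses the standard aggregation of equations into one knapsack equation, as in [11].

**Lemma 5.1.** *Let a circuit of size $s$ accept the set $\Omega$, and let $f^0,g_1^0,\dots,g_m^0$ be affine functions of its node values. Let $\alpha_0>0$ and $c_0$ be given. Then there are affine functions $f,g_1,\dots,g_m$ of at most $2s$ binary variables, and a copy of $\Omega$ in the cube, such that $f=f^0$ and $g_i=g_i^0$ on this copy, while $F_0>c_0$ outside it.*

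**Proof.** Introduce one variable for each node, and impose the following equations.

- For a gate $y=x\wedge x'$, introduce another variable $y'$ and impose $x+x'-2y-y'=0$.
- For a gate $y=\neg x$, impose $x+y-1=0$.
- For the designated node $y$, impose $y-1=0$.

The binary solutions correspond one to one to the elements of $\Omega$. The left sides $E_1,E_2,\dots$ take integer values in $[-3,3]$. Hence $E=\sum_i4^iE_i$ vanishes only if all of them vanish.

Put $f=f^0+CE$, $g_1=g_1^0-C'E$, and $g_i=g_i^0$ for $i>1$. Choose $C$ so that $f>c_0$ wherever $E\ge1$. Then choose $C'$ so that $g_1>0$ and $f+\alpha_0g_1>c_0$ wherever $E\le-1$. ∎

Suppose $c_0$ exceeds the optimal value on $\Omega$. Then the linear problem has the same minimizers and the same run as the problem on $\Omega$, and an exact start remains exact. Adding unused variables multiplies all counts by the same factor and does not change $T$. It therefore suffices to construct problems on $\Omega$.

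Goldmann showed that $n$ real numbers can have $\Omega(n\log n)$ geometrically decreasing positive subset sums; see [7,12], and [13] for a related construction of Håstad. We need a version in which the subsets are generated by a circuit of linear size.

Let $q$ be a large integer and $J=\lfloor q/2\rfloor$. Let $\mathcal A$ be the set of integers $0\le\nu<2^q$ with at most $J$ ones among their $q$ binary digits. Then $|\mathcal A|\ge2^{q-1}$.

**Lemma 5.2.** *Let $0<\eta\le1/2$. There are numbers $Z_{\nu,t}$, for $\nu\in\mathcal A$ and $0\le t\le J$, such that*

$$2^{J-t}\eta^\nu\le Z_{\nu,t}\le\frac{2^{J-t}\eta^\nu}{1-\eta},\qquad Z_{\nu,t}\ge2Z_{\nu,t+1}\quad(t<J). \tag{10}$$

*Moreover, there is a circuit of size $O(2^q)$, with inputs $\nu$, $t$, and a bit $e$, such that for these $\nu,t$ the number $eZ_{\nu,t}$ is a fixed linear function of the node values.*

**Proof.** Number the binary positions $0,\dots,q-1$. Let $A$ be the set of positions of the ones of $\nu$, and let $A'$ consist of the first $J-t$ positions of its zeros. Put $\xi_i=1+\eta^{2^i}$ and

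$$Z_{\nu,t}=\prod_{i\in A}(\xi_i-1)\prod_{i\in A'}(\xi_i+1)=\eta^\nu\prod_{i\in A'}(2+\eta^{2^i}).$$

Since $\prod_{i\ge0}(1+\eta^{2^i})=1/(1-\eta)$, this gives (10).

Write $eZ_{\nu,t}=e\prod_{i<q}(a_i+b_i\xi_i)$, where $(a_i,b_i)$ is $(-1,1)$, $(1,1)$, or $(1,0)$. These pairs are computed from $\nu,t$ with $q^{O(1)}$ gates. Expand the product formally in the $\xi_i$, one factor at a time. After $i$ factors there are $2^i$ coefficients, all in $\{0,\pm1\}$, and we store each as a difference of two bits.

Each new coefficient is an old coefficient times $a_i$ or $b_i$, and costs $O(1)$ gates. The total size is $O(2^q)$. Finally, $eZ_{\nu,t}$ is the sum of the final coefficients multiplied by fixed products of the $\xi_i$. ∎

We shall also use the fact that a $q$-bit number can be decoded into its $2^q$ indicator bits, or into unary form, with $O(2^q)$ gates.

### 5.2. Exact Start

**Theorem 5.1.** *Fix $\delta>0$, $\alpha_0>0$, and $\beta\ge1$. For all large $n$ and all $1\le m\le2^{n/4}$, there are a linear 0–1 problem with $n$ variables and $m$ constraints and a level $c_0>c^*$ with the following properties. The start is exact, and every schedule with $\alpha_{k+1}\le\beta\alpha_k$ for all $k$ gives $T=\Omega(\tau(n,m))$. The implied constant depends only on $\beta$.*

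**Proof.** By adding constraints that are identically zero, we may assume that $m$ is a power of 2. This loses at most a factor 2 in (2). Put

$$h=\lceil\log(3\beta mq)\rceil,\qquad\eta=2^{-h-J-1}.$$

*The set $\Omega$.* The inputs are $e,\nu,t$, a number $i\in\{0,\dots,m-1\}$, and $2^q$ filler bits. Write $I=2^qi+\nu$. We accept two kinds of inputs:

1. $e=0$, $\nu=t=0$, and all filler bits are zero;
2. $e=1$, $\nu\in\mathcal A$, $t\le J$, $t$ is a multiple of $h$, and the first $\lfloor I/m\rfloor$ filler bits are zero.

The number $\lfloor I/m\rfloor$ consists of the leading $q$ bits of $I$. Thus the circuit, including that of Lemma 5.2, has size $\log m+O(2^q)$. Since $\log m\le n/4$, we can choose $2^q=\Theta(n)$ so that the size is at most $n/2$.

There are $m$ inputs of the first kind. Those of the second kind form *groups* indexed by $(I,t)$, of size $2^{2^q-\lfloor I/m\rfloor}$. Number the groups $0,1,\dots$ in lexicographic order. Their sizes are nonincreasing powers of 2, and each size occurs at most $m(J+1)\le mq$ times.

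Let $Y_k$ consist of the inputs of the first kind and the groups numbered $k$ or more. It follows that group $k$ makes up at least a fraction $1/(3mq)$ of $Y_k$.

*The functions.* Put $f^0=0$ and

$$g^0_{r+1}=\Lambda\eta^{2^qr}\,eZ_{\nu,t}-\delta e-C_0\operatorname{dist}(i,r),\qquad r=0,\dots,m-1 .$$

Here $\operatorname{dist}$ is the Hamming distance, which is affine in the bits of $i$. Choose $\Lambda$ so large that $g^0_{i+1}>0$ on every group. Then choose $C_0$ so large that no other constraint is violated.

The inputs of the first kind are feasible, and on a group we have $p=\Lambda\eta^{2^qi}Z_{\nu,t}$. Hence $c^*=0$ and the start is exact.

Let $p_k$ be the value of $p$ on group $k$. If two consecutive groups have the same $I$, then (10) gives $p_k/p_{k+1}\ge2^h$. Otherwise it gives $p_k/p_{k+1}\ge2^{-J-1}/\eta=2^h$. In both cases,

$$p_k\ge3\beta mq\,p_{k+1}.$$

*The run.* Take $c_0=\alpha_0p_0$, so that $H_0=Y_0$. If $H_k=Y_k$ and group $k+1$ exists, then

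$$\alpha_kp_k>c_{k+1}\ge\frac{\alpha_kp_k}{3mq}\ge\alpha_{k+1}p_{k+1}.$$

Therefore $H_{k+1}=Y_{k+1}$. The groups are removed one at a time, and $\Phi_k>0$ as long as a group remains. Consequently,

$$T\ge m\,2^{q-1}\big(1+\lfloor J/h\rfloor\big)=\Omega(\tau(n,m)).$$

Lemma 5.1 completes the proof. ∎

### 5.3. Inexact Start

We now show that Corollary 4.1 fails without exactness, even when the algorithm returns the correct answer. Infeasible groups wait below the optimal value, and the growing penalty lifts them above it one at a time. In this way each value of the objective accounts for $\Theta(\log n)$ iterations.

**Theorem 5.2.** *Fix $\delta>0$. For all large $n$ there are a linear 0–1 problem with $n$ variables and one constraint, a level $c_0>c^*$, and a schedule satisfying*

$$\alpha_k=(1+O(1/n))\,2^k\quad\text{uniformly in }k,$$

*for which $T=\Omega(n\log n)$. The algorithm stops with $c_T=c^*$, and $H_T$ is the set of global minimizers.*

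**Proof.** Put

$$\theta=2^{-q-1},\qquad\ell=(q+1)3^J,\qquad M=2^\ell,\qquad\zeta=\tfrac14\theta^{2\cdot3^J},\qquad\eta=2^{-J-1}\zeta .$$

For large $q$ we have $\ell\le2^q$ and $\eta\le\theta\le1/8$.

*The set $\Omega$.* The inputs are $e,\nu,t$, and $\ell$ filler bits. We accept two kinds of inputs:

1. $e=0$ and $\nu=t=0$, with arbitrary filler bits;
2. $e=1$, $\nu\in\mathcal A$, $t\le J$, and the first $(q+1)3^t$ filler bits are zero.

Write $\mathcal A=\{\nu_0<\nu_1<\cdots\}$. The inputs of the second kind with given $(\nu_r,t)$ form a group of $M\theta^{3^t}$ points, to which we give the number $k=r(J+1)+t$. There are $M$ inputs of the first kind and at most $2^q\cdot2\theta M=M$ of the second kind.

We include the circuit of Lemma 5.2 and, for each $r$, a node indicating that $e=1$ and $\nu=\nu_r$. The total size is $O(2^q)$. Choose $2^q=\Theta(n)$ so that it is at most $n/2$.

*The functions.* Put $g_1^0=\Lambda eZ_{\nu,t}-\delta e$, with $\Lambda$ so large that every group is infeasible. The penalty on group $k$ is then $p_k=\Lambda Z_{\nu_r,t}$. Let $f^0=0$ on inputs of the first kind, and let

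$$f^0=-A_r\ \text{ on group }(\nu_r,t),\qquad A_r=\Lambda\,2^{r(J+1)+J}\eta^{\nu_r}.$$

This function is linear in the indicator nodes. The optimal value is $c^*=0$, and the minimizers are the inputs of the first kind. By (10),

$$A_{r+1}\le\zeta A_r,\qquad(1-\eta)2^k\le A_r/p_k\le2^k. \tag{11}$$

*The schedule.* For group $k=r(J+1)+t$, define

$$\sigma_k=A_r\theta^{3^t},\qquad\alpha_k=\frac{A_r+\sigma_k}{p_k}.$$

After the last group, put $\alpha_k=2^k$. By (11), $|2^{-k}\alpha_k-1|\le\theta=O(1/n)$. In particular, the sequence is increasing.

The function $F_k$ is zero on feasible points and equals $\sigma_k$ on group $k$. On a later group $l$, with objective value $-A_{r'}$, (11) gives

$$\alpha_kp_l\le\frac{1+\theta}{2(1-\eta)}A_{r'}\le A_{r'} .$$

Hence $-A_{r'}\le F_k\le0$ on that group.

*The run.* Take $c_0=\sigma_0$. We claim that, for every group number $k$, the set $H_k$ consists of the feasible points and the groups numbered $k$ or more. This is true for $k=0$.

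Assume it for $k=r(J+1)+t$. The later groups with the same $r$ contain at most $2M\theta^{3^{t+1}}$ points. The groups with larger $r$ contain at most $M$ points, and $F_k\ge-\zeta A_r$ on them. Therefore

$$\sum_{H_k}F_k\ge MA_r\left(\theta^{2\cdot3^t}-2\theta^{3^{t+1}}-\zeta\right)\ge\tfrac12MA_r\theta^{2\cdot3^t}.$$

Since $V_k\le2M$, we obtain

$$\sigma_k>c_{k+1}\ge\tfrac14A_r\theta^{2\cdot3^t}>0 .$$

Thus group $k$ is removed. Suppose that group $k+1$ exists. If $t<J$, then $c_{k+1}\ge A_r\theta^{3^{t+1}}=\sigma_{k+1}$. If $t=J$, then $c_{k+1}\ge\zeta A_r\ge A_{r+1}\ge\sigma_{k+1}$. In either case all later groups and all feasible points remain. This proves the claim.

After the last group is removed, only the minimizers remain and the level is positive. The next level is 0, and the algorithm stops. Hence

$$T=|\mathcal A|(J+1)+1=\Omega(n\log n).$$

Lemma 5.1 completes the proof. ∎

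## 6. CONCLUSIONS

On linear 0–1 problems, the penalty algorithm stops after a number of iterations that is bounded independently of the coefficients, the jump $\delta$, and the schedule. With an exact start and $1\le m\le2^{n/4}$, the worst case has order $\tau(n,m)$, and this includes each geometric schedule of [3]. For a fixed number of constraints, the worst case over all schedules is $\Theta(n\log n/\log\log n)$ with an exact start and $\Theta(n\log n)$ with an arbitrary start. Without constraints it is $O(n)$.

These bounds count exact mean value steps. They do not bound the cost of computing a mean value or the error of a Monte Carlo implementation.

Two cases with an arbitrary start are not settled. For growing $m$, our upper and lower bounds differ by a factor $O(\log(m\log n))$. For fixed $m$ and an exactly geometric schedule, the worst case lies between the orders $n\log n/\log\log n$ and $n\log n$, since the schedule in Theorem 5.2 is geometric only up to a relative error $O(1/n)$.
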